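\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathbf{1}}
\begin{document}

\title{\textbf{Quantum R\'enyi chain rules: an exact matrix criterion\\
and infinitely many new rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A R\'enyi chain rule is a linear inequality among conditional R\'enyi entropies
that becomes an identity when all orders are set to one. We study such rules for
the optimized sandwiched conditional entropy, with orders in $[1/2,\infty]$, any
number of finite-dimensional parties, and one arbitrary quantum system included in
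the conditioning of every term. Our main result is an exact criterion. A chain
rule holds for all states if and only if the same inequality holds for the
logarithmic exponential moments of all families of Hermitian matrices, one per
subsystem, in which the matrices of nested subsystems commute. From the criterion
we derive a chain rule with $2k+1$ terms and an optimal order for each $k$. The
case $k=1$ is the known three-term rule. For every $k\geq2$ there is an instance
that is not a sum of shorter valid inequalities, so rules of bounded length do not
generate the calculus. We also show that the information measures on a family of
subsystems have R\'enyi generalizations that extend the sandwiched conditional
entropy and obey the chain rule exactly when the nesting graph of the family is
chordal. With these two requirements among the desiderata, the general
prescription sought by Dupuis and Wilde does not exist for four or more systems.
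\end{abstract}

\section{Introduction}

Much of the power of Shannon's entropy comes from the freedom to regroup a sum of
conditional entropies. The von Neumann entropy shares this freedom, because
$H(A|B)=H(AB)-H(B)$ is a difference. R\'enyi entropies, which take over in the
study of error exponents and one-shot problems, are not differences of this kind.
Their identities weaken to inequalities between entropies of different orders. The
basic example is the chain rule of Dupuis \cite{D15} for the sandwiched
conditional entropy \cite{MDSFT13,WWY14}:
\begin{equation}
\widetilde H_\alpha(AB|C)\geq\widetilde H_\beta(A|BC)+\widetilde H_\gamma(B|C),
\qquad \frac{\alpha}{\alpha-1}=\frac{\beta}{\beta-1}+\frac{\gamma}{\gamma-1},
\quad \alpha,\beta,\gamma>1. \label{eq:dupuis}
\end{equation}
Three-term rules are also known for smooth entropies \cite{VDTR13} and for larger
families of conditional entropies \cite{RGT24}.

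Classically, \eqref{eq:dupuis} is H\"older's inequality, and the same argument
handles a regrouping of any length. The quantum proof uses the Hadamard three-line
theorem. It works because the imaginary powers of density operators appear at the
two ends of a product, where a Schatten norm ignores them. When subsystems overlap
without being nested, such powers also appear in the middle.

Dupuis and Wilde \cite{DW16} met this difficulty while pursuing a program of
Berta, Seshadreesan, and Wilde \cite{BSW15a,BSW15b}: give every linear combination
of entropies a R\'enyi version that keeps its properties. They absorbed the
unwanted unitaries into an optimization over ``swivels.'' This made their
quantities monotone in the order, at the price of a discontinuity at order one.
They asked for a prescription with all of the desired properties, and they raised
the question of chain rules.

There has since been substantial progress on the conditional mutual information.
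Rubboli, Arqand, and Wilde \cite{RAW26} gave a log-Euclidean version. George,
Berta, and Tomamichel \cite{GBT26} gave a version for orders in $[1/2,1]$ that has
an operational meaning and satisfies chain-rule bounds. For general multipartite
expressions, the closest earlier results are negative. Linden, Mosonyi, and Winter
\cite{LMW13} showed that unconditional R\'enyi entropies of one fixed order in
$(0,1)$ obey no inequality beyond non-negativity. Collins \cite{C26} disproved the
simultaneous typicality and smoothing conjectures, which had offered a route from
classical multipartite arguments to quantum ones. These results leave open which
chain rules actually hold, and whether all of them follow from three-term rules.

\section{Summary of results}

We consider parties $A_1,\ldots,A_m$ and a system $C$ on which every entropy is
conditioned, as in \eqref{eq:dupuis}. Write $\lambda=(1-\alpha)/\alpha$. Our main
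result, Theorem~\ref{thm:criterion}, concerns the substitution
\begin{equation}
\widetilde H_\alpha(A_{S\setminus T}|A_TC)\quad\longleftrightarrow\quad
\frac1\lambda\log\langle\chi|e^{\lambda(K_S-K_T)}|\chi\rangle,
\qquad T\subseteq S.
\end{equation}
Here $\chi$ is a unit vector, and the $K_S$ are Hermitian matrices subject to one
condition: $K_S$ and $K_T$ commute when $T\subseteq S$. A chain rule holds for all
states if and only if it holds for all such matrices, with no loss in the orders.
The main step is a construction that realizes any such family of matrices in the
conditional entropies of a state, even with all of $A_1,\ldots,A_m$ classical.

The criterion yields new inequalities (Theorem~\ref{thm:ladder}). The first of
them reads
\begin{equation}
\widetilde H_\alpha(B|AC)+\widetilde H_\gamma(DE|ABC)+\widetilde H_\gamma(ABF|CD)
\leq\widetilde H_\beta(ABE|CD)+\widetilde H_\beta(BDF|AC), \label{eq:five}
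\end{equation}
where $1/\alpha=1+\mu/4$, $1/\beta=1+\mu$, $1/\gamma=1-\mu$, and $0<\mu\leq1$. The
order $\alpha$ cannot be lowered, even for classical states. There is such a rule
with $2k+1$ terms for every $k\geq2$, and Theorem~\ref{thm:independent} shows that
it is not a sum of shorter valid inequalities.

The criterion also identifies rules that fail. Theorem~\ref{thm:classify} gives a
finite combinatorial test for whether a telescoping identity has a nontrivial
R\'enyi version. The test is exact when the identity has at most five terms, or
when its subsystems split into two groups that are nested with each other.
Theorem~\ref{thm:chordal} determines the families of subsystems on which the
quantum and classical chain rules coincide. These are also exactly the families
that admit a R\'enyi prescription with a chain rule.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:criterion} proves
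the criterion. Section~\ref{sec:new} treats the new rules and the classification.
Section~\ref{sec:measures} returns to the question of \cite{DW16}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conditional R\'enyi entropies}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We
parametrize $\alpha\in[1/2,\infty]$ by $\lambda=(1-\alpha)/\alpha\in[-1,1]$. For
$\lambda\neq0$,
\begin{equation}
\widetilde H_\alpha(A|B)_\rho\equiv\sup_{\sigma_B}\frac1\lambda\log
\bigl\Vert\sigma_B^{\lambda/2}\rho_{AB}\sigma_B^{\lambda/2}\bigr\Vert_\alpha ,
\end{equation}
where optimizations over $\sigma$, and later $\tau$, run over positive definite
density operators. At $\lambda=0$ we use the von Neumann conditional entropy.

We rely on the following known facts \cite{MDSFT13,B13,T16}. The entropy is
additive on tensor products, non-decreasing in $\lambda$, and continuous at
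$\lambda=0$. At $\lambda=-1$ and $\lambda=1$ it equals, respectively,
\begin{align}
H_{\min}(A|B)&=-\log\min\{\Tr W_B:\rho_{AB}\leq\id_A\otimes W_B\},\\
H_{\max}(A|B)&=\log\sup_{\sigma_B}
\bigl\Vert\sqrt{\rho_{AB}}\sqrt{\id_A\otimes\sigma_B}\bigr\Vert_1^2 .
\end{align}
For a purification $\psi_{ABR}$, put
$Z_\lambda(\psi)\equiv\exp\{\lambda\widetilde H_\alpha(A|B)_\psi\}$. Then, for
$0<\lambda\leq1$,
\begin{equation}
Z_\lambda(\psi)=\inf_{\tau_R}\sup_{\sigma_B}
\langle\psi|\sigma_B^{\lambda}\otimes\tau_R^{-\lambda}|\psi\rangle,\qquad
Z_{-\lambda}(\psi)=\inf_{\sigma_B}\sup_{\tau_R}
\langle\psi|\sigma_B^{-\lambda}\otimes\tau_R^{\lambda}|\psi\rangle,
\label{eq:minimax}
\end{equation}
and in each formula the infimum and supremum may be exchanged. In particular,
reversing the sign of $\lambda$ amounts to exchanging $B$ and $R$.

\subsection{Chain rules and matrix models}

Let $\F$ be a family of subsets of $\{1,\ldots,m\}$. Two sets are \emph{nested} if
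one contains the other, and they \emph{cross} otherwise. For a state of
$A_1\cdots A_mC$ and $T\subseteq S$, define
\begin{equation}
\Delta_\lambda(S,T)\equiv\widetilde H_{1/(1+\lambda)}(A_{S\setminus T}|A_TC),
\qquad \Delta_\lambda(T,S)\equiv-\Delta_{-\lambda}(S,T). \label{eq:Delta}
\end{equation}
For every nested pair, in either orientation, $\Delta_\lambda(S,T)$ is
non-decreasing in $\lambda$, and $\Delta_0(S,T)=H(A_SC)-H(A_TC)$.

\begin{definition}
A \emph{chain rule} on $\F$ is an inequality
\begin{equation}
\sum_jc_j\,\Delta_{\lambda_j}(S_j,T_j)\geq0 \label{eq:rule}
\end{equation}
with finitely many real coefficients $c_j$, parameters $\lambda_j\in[-1,1]$, and
nested pairs $S_j,T_j\in\F$, such that $\sum_jc_j(h_{S_j}-h_{T_j})=0$ for all real
numbers $(h_S)_{S\in\F}$. An inequality is \emph{valid} if it holds for all states
of $A_1\cdots A_mC$ in all finite dimensions.
\end{definition}

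By additivity, an invalid rule is violated by arbitrarily large amounts. Adding a
constant therefore cannot repair it.

\begin{definition}
A \emph{model} on $\F$ consists of a unit vector $\chi\in\mathcal H$ and Hermitian
operators $(K_S)_{S\in\F}$ on $\mathcal H$, such that $K_S$ and $K_T$ commute
whenever $S$ and $T$ are nested. It is \emph{commutative} if all of the $K_S$
commute. For Hermitian $X$ we write
\begin{equation}
\Phi_\lambda(X)\equiv\frac1\lambda\log\langle\chi|e^{\lambda X}|\chi\rangle,
\qquad\Phi_0(X)\equiv\langle\chi|X|\chi\rangle .
\end{equation}
\end{definition}

The function $\Phi_\lambda(X)$ is continuous and non-decreasing in $\lambda$, and
$\Phi_\lambda(-X)=-\Phi_{-\lambda}(X)$. If $X$ and $Y$ commute, H\"older's
inequality gives
\begin{equation}
\Phi_\lambda(X+Y)\leq\Phi_\mu(X)+\Phi_\nu(Y),\qquad
\frac1\lambda=\frac1\mu+\frac1\nu,\quad\mu,\nu>0. \label{eq:holder}
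\end{equation}

\section{The matrix criterion}\label{sec:criterion}

\subsection{From states to models}

The first direction uses universal permutation-invariant operators. This technique
is well established; see in particular \cite{HT16,BV22}.

\begin{proposition}\label{prop:to-models}
For every state of $A_1\cdots A_mC$ there are models $(\chi^{(n)},K^{(n)})$ such
that, for all nested $S,T$ and all $\lambda\in[-1,1]$,
\begin{equation}
\lim_{n\to\infty}\frac1n\Phi_\lambda\bigl(K^{(n)}_S-K^{(n)}_T\bigr)
=\Delta_\lambda(S,T).
\end{equation}
If the state is classical, the models can be chosen commutative.
\end{proposition}

\begin{proof}
For a system $B$, let $\Pi_\kappa$ be the isotypic projections of the symmetric
group acting on $B^{\otimes n}$. Let $d_\kappa$ be the dimension of the
irreducible representation $\kappa$, and set
$\Omega_B=\sum_\kappa\Pi_\kappa/d_\kappa$. We need three properties.
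\begin{enumerate}
\item $\Omega_B$ is a linear combination of permutations and commutes with all of
them. Hence $\Omega_B$ commutes with $\Omega_{AB}$.
\item $\sigma_B^{\otimes n}\leq\Omega_B$ for every state $\sigma_B$, because
eigenvalues in the block $\kappa$ have multiplicity at least $d_\kappa$. By
Schur--Weyl duality, $\Tr\Omega_B\leq(n+1)^{(\dim B)^2}$.
\item If $\psi_{ABR}$ is pure, then
$\Omega_{AB}^t\psi^{\otimes n}=\Omega_R^t\psi^{\otimes n}$ for all real $t$.
Indeed, a permutation of the copies of $AB$ acts on $\psi^{\otimes n}$ as the
inverse permutation of the copies of $R$, and characters of the symmetric group
are invariant under inversion.
\end{enumerate}
Let $\psi$ purify the given state. Take $\chi^{(n)}=\psi^{\otimes n}$ and
$K^{(n)}_S=-\log\Omega_{A_SC}$. By the first property, this is a model.

Fix $T\subseteq S$. Put $A=A_{S\setminus T}$ and $B=A_TC$, and let $R$ be
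everything else. By the third property, the exponential moment of
$K_S^{(n)}-K_T^{(n)}$ is
\[
z_n=\langle\psi^{\otimes n}|\Omega_B^\lambda\otimes\Omega_R^{-\lambda}
|\psi^{\otimes n}\rangle .
\]
Let $0<\lambda\leq1$, and set
$Y_\tau=\Tr_{AR}\{\tau_R^{-\lambda}|\psi\rangle\langle\psi|\}$ and
$Y'_\sigma=\Tr_{AB}\{\sigma_B^{\lambda}|\psi\rangle\langle\psi|\}$. Recall that
$\Vert Y\Vert_{1/(1-\lambda)}=\sup_\sigma\Tr\{\sigma^\lambda Y\}$ and
$\Vert Y\Vert_{1/(1+\lambda)}=\inf_\tau\Tr\{\tau^{-\lambda}Y\}$ for $Y\geq0$. The
second property then gives, for all $\sigma$ and $\tau$,
\[
(\Tr\Omega_R)^{-\lambda}\,\Vert Y'_\sigma\Vert_{1/(1+\lambda)}^n\leq z_n\leq
(\Tr\Omega_B)^{\lambda}\,\Vert Y_\tau\Vert_{1/(1-\lambda)}^n .
\]
Take $n$th roots and optimize. By \eqref{eq:minimax},
$z_n^{1/n}\to Z_\lambda(\psi)$. Negative $\lambda$ follows by exchanging $B$ and
$R$. The case $\lambda=0$ follows from monotonicity in $\lambda$ and continuity of
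the limit at zero.

For a classical distribution $p$, let $K^{(n)}_S$ instead be $n$ times the
empirical entropy of $A_SC$ in $n$ independent samples. These random variables
form a commutative model. By the method of types,
\[
\frac1n\log z_n\to\max_q\{\lambda H(A|B)_q-D(q\Vert p)\}
=\log\sum_b\Vert p(\cdot,b)\Vert_{1/(1+\lambda)} .
\]
The equality is the Gibbs variational principle, applied first to $q(a|b)$ and
then to $q(b)$. The last expression is the classical value of $\log Z_\lambda$.
\end{proof}

\subsection{From models to states}

We now show that commutation of nested pairs is the only constraint. The first
step evaluates the entropies of a superposition.

\begin{lemma}\label{lem:superposition}
Let $\psi=\sum_{j=1}^J\sqrt{p_j}\,\psi_j$ be a unit vector on $ABR$, with
orthonormal $\psi_j$. Suppose that
\[
e_j-c\leq H_{\min}(A|B)_{\psi_j}\leq H_{\max}(A|B)_{\psi_j}\leq e_j+c
\]
for every $j$. Then, for all $\lambda\in[-1,1]$,
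\begin{equation}
\Bigl|\log Z_\lambda(\psi)-\log\sum_jp_je^{\lambda e_j}\Bigr|\leq c+2\log J .
\end{equation}
\end{lemma}

\begin{proof}
By the symmetry between $B$ and $R$, we may assume $\lambda>0$. Monotonicity in
the order gives $Z_{\pm\lambda}(\psi_j)\leq e^{c\pm\lambda e_j}$.

Given states $\tau_j$, put $\tau=J^{-1}\sum_j\tau_j$. Operator monotonicity gives
$\tau^{-\lambda}\leq J\tau_j^{-\lambda}$. Also,
$\langle\psi|Y|\psi\rangle\leq J\sum_jp_j\langle\psi_j|Y|\psi_j\rangle$ for every
$Y\geq0$. Inserting these in \eqref{eq:minimax} and optimizing the $\tau_j$, we
get $Z_\lambda(\psi)\leq J^2\sum_jp_jZ_\lambda(\psi_j)$. This is the upper bound.

For the lower bound, the Cauchy--Schwarz inequality gives
\[
p_j=|\langle\psi_j|\psi\rangle|^2\leq
\langle\psi|\sigma^\lambda\otimes\tau^{-\lambda}|\psi\rangle\,
\langle\psi_j|\sigma^{-\lambda}\otimes\tau^{\lambda}|\psi_j\rangle .
\]
Bound the first factor by its supremum over $\sigma$ and the second by its
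supremum over $\tau$. Then minimize over the remaining variables. The result is
$p_j\leq Z_\lambda(\psi)Z_{-\lambda}(\psi_j)$, so that
$Z_\lambda(\psi)\geq e^{-c}p_je^{\lambda e_j}$. Averaging over $j$ finishes the
proof.
\end{proof}

The construction applies a random unitary $g$ to $\chi$ and gives the parties
classical hints about $g$. The parties in $S$ learn approximately the coset
$gG_S$, for a subgroup $G_S$ that spreads the eigenspace $K_S=a$ over a dimension
proportional to $e^a$. Random cosets were used to produce classical entropy
vectors by Chan and Yeung \cite{CY02}.

\begin{proposition}\label{prop:to-states}
For every model of dimension $d$ on $\F$ there are real numbers $h_S$ and a state
with $A_1,\ldots,A_m$ classical such that, for all nested $S,T\in\F$ and all
$0<|\lambda|\leq1$,
\begin{equation}
\bigl|\Delta_\lambda(S,T)-(h_S-h_T)-\Phi_\lambda(K_S-K_T)\bigr|
\leq\frac{\log(24d^3)}{|\lambda|}. \label{eq:realize}
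\end{equation}
If the model is commutative, $C$ can be chosen classical as well.
\end{proposition}

\begin{proof}
All sets below belong to $\F$. A shift of $K_S$ can be absorbed in $h_S$, so
assume $K_S\geq0$. Write the spectral decomposition as $K_S=\sum_aaP_{S,a}$.

\medskip\noindent\emph{Step 1: the groups.} In order of decreasing $|S|$, define
\[
N_S=1+\sum_{U\supsetneq S}\sum_bM_{U,b},\qquad M_{S,a}=\lceil N_Se^a\rceil .
\]
Choose index sets $I_{S,a}$ of size $M_{S,a}$ that all contain the element $0$ and
are otherwise disjoint. Let $I$ be their union. Let $Q$ be a register with Hilbert
space $\mathcal H\otimes\mathbb C^I$, and call its dimension $D$. Let $\pi_{S,a}$
permute $I_{S,a}$ in a single cycle and fix the other indices. Define unitaries
\[
w_{S,a}=P_{S,a}\otimes\pi_{S,a}+(\id-P_{S,a})\otimes\id .
\]
Let $G$ be the compact group generated by all of them. Let $G_S$ be the closed
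subgroup generated by the $w_{U,b}$ with $U\supseteq S$. Thus $G_S\subseteq G_T$
when $T\subseteq S$.

Let $\Pi_{S,a}$ be the tensor product of $P_{S,a}$ with the projection onto the
indices in $I_{S,a}\cup\bigcup_{U\supsetneq S,\,b}I_{U,b}$. Its rank is at most
$2dM_{S,a}$. It commutes with each $w_{S,a'}$. It also commutes with $w_{U,b}$ for
$U\supsetneq S$, because $P_{S,a}$ commutes with $P_{U,b}$. Hence it commutes with
$G_S$.

For a unit vector $v\in\mathcal H$, put
$\theta_S(v)=\int_{G_S}u|v,0\rangle\langle v,0|u^\dagger\,du$, with the Haar
probability measure. If $T\subseteq S$ and $v$ lies in the range of
$P_{S,a}P_{T,b}$, then
\begin{equation}
\theta_S(v)\leq\Pi_{S,a}/M_{S,a},\qquad\theta_S(v)\leq\Pi_{T,b}/M_{S,a}.
\label{eq:theta}
\end{equation}
To see this, average first over the powers of $w_{S,a}$. This produces a state of
operator norm $1/M_{S,a}$, and further averaging cannot increase the norm. Both
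projections fix $|v,0\rangle$ and commute with $G_S$, so both dominate the support
of $\theta_S(v)$.

\medskip\noindent\emph{Step 2: the hints.} Let $g$ be Haar distributed on $G$, and
put $\delta=D^{-2}$. For each $S$, partition $G$ into finitely many Borel cells,
each a union of cosets $gG_S$. Since $G/G_S$ is compact, we can require that any
$g,g'$ in one cell satisfy $\Vert g'-gu\Vert_\infty\leq\delta/2$ for some
$u\in G_S$. Then $g\Pi_{S,a}g^\dagger$ varies by at most $\delta$ in norm within a
cell.

Define finite random variables $Y_S$ in order of increasing $|S|$. The variable
$Y_S$ first records the cell of $g$ in the partition for $S$, together with all
$Y_T$ for $T\subsetneq S$. Let $p$ be the probability of the record so obtained,
and let $\eta$ be the least positive probability of any such record. Append a
fresh uniform integer from $\{1,\ldots,\lfloor p/\eta\rfloor\}$. Every possible
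value of $Y_S$ now has probability in $[\eta,2\eta]$. The law of $Y_S$ given $g$
depends only on $gG_S$, because this coset determines $gG_T$ for every
$T\subseteq S$.

Introduce an extra party $*$. Regard $Y_S$ as an element of a finite cyclic group,
and split it into uniformly random additive shares, one for each member of
$S\cup\{*\}$. Do this independently for every $S$. Let $X_i$ be the shares held by
party $i$, and write $X_S=(X_i)_{i\in S\cup\{*\}}$.

The variable $X_S$ contains all shares of $Y_T$ if $T\subseteq S$, and only a
proper subset of them otherwise. It is therefore equivalent to $Y_S$ together with
a uniform variable independent of $(g,Y_S)$. Consequently:
\begin{itemize}
\item every possible value of $X_S$ has probability in $[\eta_S,2\eta_S]$, for
some $\eta_S>0$;
\item given $X_S$, the law of $g$ is supported in one cell of the partition for
$S$ and is invariant under right multiplication by $G_S$.
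\end{itemize}
Set $A_i=X_i$ and $C=X_*Q$, write $X$ for the list of all shares, and define the
channel
\begin{equation}
\mathcal N(\,\cdot\,)=\mathbb E\bigl[\,|X\rangle\langle X|\otimes
g\,(\,\cdot\,\otimes|0\rangle\langle0|)\,g^\dagger\bigr].
\end{equation}
The state we want is $\mathcal N(|\chi\rangle\langle\chi|)$, with
$h_S=\log(N_S/\eta_S)$.

\medskip\noindent\emph{Step 3: joint eigenvectors.} Fix $T\subseteq S$ and a unit
vector $v$ in the range of $P_{S,a}P_{T,b}$. The marginal of
$\mathcal N(|v\rangle\langle v|)$ on $A_SC$ is
\[
\omega=\sum_xp_x|x\rangle\langle x|\otimes\omega_x,\qquad
\omega_x=\mathbb E\bigl[g\,\theta_S(v)\,g^\dagger\,\big|\,X_S=x\bigr].
\]
Define $p_z$ and $\omega_z$ in the same way for values $z$ of $X_T$. There are at
most $1/\eta_S$ values $x$ and at most $1/\eta_T$ values $z$. Conjugating
$\Pi_{S,a}$ and $\Pi_{T,b}$ by representatives of the cells gives projections
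$\Pi_x$ and $\Pi_z$. If $z$ is the restriction of $x$, then \eqref{eq:theta}
implies
\begin{equation}
\omega_x\leq\frac{\Pi_x+\delta\id}{M_{S,a}},\qquad
\omega_x\leq\frac{\Pi_z+\delta\id}{M_{S,a}},\qquad
\omega_z\leq\frac{\id}{M_{T,b}} . \label{eq:three}
\end{equation}
Put $r=(M_{S,a}/\eta_S)/(M_{T,b}/\eta_T)$. The second bound in \eqref{eq:three}
gives
\[
\omega\leq\id_{A_{S\setminus T}}\otimes\frac{2\eta_S}{M_{S,a}}
\sum_z|z\rangle\langle z|\otimes(\Pi_z+\delta\id).
\]
Since $\Tr\{\Pi_z+\delta\id\}\leq3dM_{T,b}$, we obtain
$H_{\min}(A_{S\setminus T}|A_TC)\geq\log r-\log(6d)$.

For the max-entropy, let
$W=\sum_xp_x|x\rangle\langle x|\otimes(\omega_x+\id/D)$, with inverses taken on
its support. By the Cauchy--Schwarz inequality,
\[
\bigl\Vert\sqrt\omega\sqrt{\id\otimes\sigma}\bigr\Vert_1^2
\leq\Tr\{\omega W^{-1}\}\;\bigl\Vert\Tr_{A_{S\setminus T}}W\bigr\Vert_\infty .
\]
By the first bound in \eqref{eq:three}, at most $2dM_{S,a}$ eigenvalues of
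$\omega_x$ exceed $\delta$. Hence
\[
\Tr\{\omega_x(\omega_x+\id/D)^{-1}\}\leq2dM_{S,a}+\delta D^2\leq3dM_{S,a},
\]
and the first factor is at most $3dM_{S,a}/\eta_S$. The partial trace of $W$ is
$\sum_zp_z|z\rangle\langle z|\otimes(\omega_z+\id/D)$. By the third bound, its
norm is at most $4\eta_T/M_{T,b}$. Thus
$H_{\max}(A_{S\setminus T}|A_TC)\leq\log r+\log(12d)$.

Finally, $N_Se^a\leq M_{S,a}\leq2N_Se^a$, and likewise for $T$. So both entropies
are within $\log(24d)$ of $h_S-h_T+a-b$.

\medskip\noindent\emph{Step 4: superposition.} Decompose $\chi$ into its
components in the joint eigenspaces of $K_S$ and $K_T$. There are at most $d$ of
them, and an isometric extension of $\mathcal N$ keeps them orthogonal.
Lemma~\ref{lem:superposition} with $c=\log(24d)$ gives \eqref{eq:realize} for
$T\subseteq S$. The other orientation follows from \eqref{eq:Delta}.

If the model is commutative, fix a joint eigenbasis. Add to the generators of $G$
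and of every $G_S$ all unitaries $u\otimes\id$ with $u$ diagonal. These commute
with every $\Pi_{S,a}$, so the proof is unchanged. Given $X$, the law of $g$ is
right invariant under the added unitaries, which therefore dephase $\chi$. All
elements of $G$ are now monomial matrices, so the output is diagonal.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:criterion}
For a chain rule \eqref{eq:rule} on $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] It is valid.
\item[(b)] It holds for all states in which $A_1,\ldots,A_m$ are classical.
\item[(c)] $\sum_jc_j\Phi_{\lambda_j}(K_{S_j}-K_{T_j})\geq0$ in every model on
$\F$.
\end{enumerate}
Moreover, the rule holds for all fully classical states if and only if the
inequality in (c) holds in every commutative model.
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and Proposition~\ref{prop:to-models} shows that (c)
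implies (a).

Assume (b), and take a model of dimension $d$. On the symmetric subspace of
$\mathcal H^{\otimes n}$, consider the vector $\chi^{\otimes n}$ and, for each
$S$, the sum of the $n$ copies of $K_S$. This is a model of dimension at most
$(n+1)^d$, and it multiplies every $\Phi_\lambda(K_S-K_T)$ by $n$.
Proposition~\ref{prop:to-states} gives states $\rho_n$ and numbers $h_S^{(n)}$
with
\[
\frac1n\Bigl[\Delta_\lambda(S,T)_{\rho_n}-\bigl(h^{(n)}_S-h^{(n)}_T\bigr)\Bigr]
\longrightarrow\Phi_\lambda(K_S-K_T)
\]
for $\lambda\neq0$. By monotonicity in $\lambda$, this holds at $\lambda=0$ too.
The numbers $h_S^{(n)}$ cancel in a chain rule, which proves (c). The classical
statement follows in the same way from the classical parts of the two
propositions.
\end{proof}

In particular, when a chain rule is written in the form \eqref{eq:rule}, its
validity depends on the sets only through the graph of nested pairs.

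\section{New chain rules}\label{sec:new}

\subsection{Ladder rules}

If $U$ and $V$ cross, then $K_U$ and $K_V$ need not commute, and \eqref{eq:holder}
does not apply to them. We replace their difference by the logarithm of a
geometric mean. Geometric means were used to combine noncommuting entropy
observables by Bug\'ar and Vrana \cite{BV22}, in their construction of
entanglement monotones.

\begin{theorem}\label{thm:ladder}
Let $U_0,\ldots,U_k$ and $V_0,\ldots,V_k$ be sets such that $U_0$ and $V_0$ are
nested and $U_k=V_k$. Suppose that, for $0\leq r<k$, each of $U_r,V_r$ is nested
with each of $U_{r+1},V_{r+1}$. Let $\mu,\nu\in(0,1]$ and
$1/\lambda=k/\mu+k/\nu$. Then every state satisfies
\begin{equation}
\Delta_\lambda(U_0,V_0)\leq\sum_{r=0}^{k-1}
\bigl[\Delta_\mu(U_r,U_{r+1})+\Delta_\nu(V_{r+1},V_r)\bigr]. \label{eq:ladder}
\end{equation}
If the $2k+1$ sets are distinct, the inequality fails for every larger $\lambda$,
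even for classical states.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, it suffices to work in a model. There the argument
applies to all $\mu,\nu>0$. Put $s=k\lambda$ and $t=s/\nu$, so that $1-t=s/\mu$.
For positive definite matrices, let
\[
X\#Y\equiv X^{1/2}\bigl(X^{-1/2}YX^{-1/2}\bigr)^tX^{1/2}.
\]
The definition gives $X^{-1}\#Y^{-1}=(X\#Y)^{-1}$. It also gives
$(XX')\#(YY')=(X\#Y)(X'\#Y')$ when each of $X,Y$ commutes with each of $X',Y'$.
Jensen's inequality for $x\mapsto x^t$, applied in the vector $X^{1/2}\chi$, gives
\begin{equation}
\langle\chi|X\#Y|\chi\rangle\leq
\langle\chi|X|\chi\rangle^{1-t}\langle\chi|Y|\chi\rangle^{t}. \label{eq:jensen}
\end{equation}

Define Hermitian matrices $N_r$ by
\[
e^{sN_r}=e^{\mu K_{U_r}}\,\#\,e^{-\nu K_{V_r}} .
\]
Then $N_0=K_{U_0}-K_{V_0}$ and $N_k=0$. The matrices at level $r$ commute with
those at level $r+1$. Hence $N_r$ commutes with $N_{r+1}$, and
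\[
e^{s(N_r-N_{r+1})}
=e^{\mu(K_{U_r}-K_{U_{r+1}})}\,\#\,e^{\nu(K_{V_{r+1}}-K_{V_r})} .
\]
By \eqref{eq:jensen},
\begin{equation}
\Phi_s(N_r-N_{r+1})\leq\Phi_\mu(K_{U_r}-K_{U_{r+1}})
+\Phi_\nu(K_{V_{r+1}}-K_{V_r}). \label{eq:rung}
\end{equation}
For $r\leq k-2$, apply \eqref{eq:holder} to the commuting matrices $N_r-N_{r+1}$
and $N_{r+1}$:
\[
\Phi_{s/(k-r)}(N_r)\leq\Phi_s(N_r-N_{r+1})+\Phi_{s/(k-r-1)}(N_{r+1}).
\]
Since $N_k=0$, these inequalities add up to
$\Phi_{s/k}(N_0)\leq\sum_{r<k}\Phi_s(N_r-N_{r+1})$. Together with \eqref{eq:rung},
this proves \eqref{eq:ladder}.

For optimality, take a nonconstant random variable $\zeta$ with finitely many
values. Choose a commutative model with $K_{U_r}-K_{U_{r+1}}=\zeta/\mu$ and
$K_{V_{r+1}}-K_{V_r}=\zeta/\nu$. Then $K_{U_0}-K_{V_0}=\zeta/\lambda$, and both
sides equal $\lambda^{-1}\log\mathbb Ee^\zeta$. The left side is strictly
increasing in its parameter. The classical part of Theorem~\ref{thm:criterion}
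finishes the proof.
\end{proof}

For $k=1$ this is the three-term rule of \cite{D15}. Inequality \eqref{eq:five} is
the case $k=2$ and $\mu=\nu$, with $U_0=AB$, $V_0=A$, $U_1=ABDE$, $V_1=ABDF$, and
$U_2=V_2=D$.

\subsection{An obstruction}

A \emph{cycle} is a sequence of distinct sets $S_0,\ldots,S_\ell$, with
$\ell\geq2$, in which consecutive sets are nested and $S_0,S_\ell$ are nested. It
determines a telescoping identity with $\ell+1$ terms. We say that the cycle
\emph{lifts} if
\begin{equation}
\Delta_\lambda(S_0,S_\ell)\leq\sum_{i=0}^{\ell-1}\Delta_{\lambda_i}(S_i,S_{i+1})
\label{eq:cycle}
\end{equation}
is valid for some $\lambda,\lambda_i\in(0,1]$. For $\lambda\leq0$ the inequality
follows from the von Neumann identity, so only $\lambda>0$ is of interest.

Colour the positions $0,\ldots,\ell$ with two colours. A \emph{route} is an
increasing sequence of positions in which each step either goes from $i$ to $i+1$,
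or joins two nested sets of the same colour. The colouring is \emph{obstructing}
if $0$ and $\ell$ have different colours and no route from $0$ to $\ell$ changes
colour exactly once. The next lemma extends Hardy's nonlocality argument and its
version with many settings \cite{H93,BBDH97}.

\begin{lemma}\label{lem:obstruction}
If a cycle has an obstructing colouring, there is a model consisting of
projections $P_0,\ldots,P_\ell$ such that
\begin{equation}
P_i(\id-P_{i+1})\chi=0\quad(0\leq i<\ell),\qquad P_0(\id-P_\ell)\chi\neq0 .
\label{eq:hardy}
\end{equation}
In particular, the cycle does not lift.
\end{lemma}

\begin{proof}
Let $X=\operatorname{diag}(1,\ldots,\ell+1)$ and $\xi=(1,\ldots,1)$. The vectors
$\xi,X\xi,\ldots,X^\ell\xi$ form a Vandermonde matrix and so are linearly
independent. Let $W_j$ be the span of those $X^c\xi$ for which some route from $0$
to $j$ changes colour exactly $c$ times.

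On $\mathbb C^{\ell+1}\otimes\mathbb C^{\ell+1}$, assign one tensor factor to each
colour. Let $P_j$ project onto $W_j$ in the factor of its colour, and let $\chi$
be proportional to $\sum_{t=1}^{\ell+1}t\,|t\rangle|t\rangle$. For real
projections $P,P'$ on different factors, $(P\otimes P')\chi=0$ holds exactly when
$PXP'=0$.

Projections of different colours commute. If $i<j$ are nested and have the same
colour, then $W_i\subseteq W_j$, so $P_i\leq P_j$. We therefore have a model, and
the first relation in \eqref{eq:hardy} holds when $i$ and $i+1$ have the same
colour. When their colours differ, it follows from $XW_i\subseteq W_{i+1}$.
Finally, $W_0$ is spanned by $\xi$, and $X\xi\notin W_\ell$ by hypothesis. This
gives the second relation.

Now take $K_{S_i}=nP_i$. Every $\Phi_{\lambda_i}(K_{S_i}-K_{S_{i+1}})$ is at most
zero, whereas $\Phi_\lambda(K_{S_0}-K_{S_\ell})\to\infty$ as $n\to\infty$. By
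Theorem~\ref{thm:criterion}, \eqref{eq:cycle} is not valid.
\end{proof}

\subsection{Independence of the ladder rules}

Fix $k\geq2$, and label the parties $0,\ldots,2k$. Define
\begin{equation}
S_0=\{0,2k\},\qquad S_i=\{i\}\ \ (i>0\text{ even}),\qquad
S_i=\{i\}\cup\{0,2,\ldots,2k\}\ \ (i\text{ odd}). \label{eq:zigzag}
\end{equation}
Two of these sets are nested exactly when their positions have different parity or
are $0$ and $2k$. Theorem~\ref{thm:ladder} applies with $U_r=S_r$ and
$V_r=S_{2k-r}$. It gives a valid rule of the form \eqref{eq:cycle} with
$\ell=2k$.

\begin{theorem}\label{thm:independent}
The ladder rule for the sets \eqref{eq:zigzag} is not a finite sum of valid linear
inequalities in the quantities \eqref{eq:Delta}, each of which omits at least one
of its $2k+1$ pairs of sets. This holds even if the summands use other orders,
other sets, and additional parties. Hence valid inequalities with a bounded number
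of terms do not generate all valid chain rules.
\end{theorem}

\begin{proof}
We first show that every summand would itself be a chain rule. For a nonempty set
$U$, let the parties in $U$ share a uniform bit, and let all other systems be
trivial. On this state $\Delta_\lambda$ does not depend on $\lambda$, so the
ladder rule is an equality. Every summand must then be an equality too. The
entropy vector of the state is proportional to the indicator of
$S\cap U\neq\emptyset$, and these indicators span all functions of $S$ that vanish
at $\emptyset$. This proves the claim.

Next we assign numerical values to the symbols $\Delta_\lambda(S,T)$. For distinct
nested sets, let $b(S,T)=1$ if $S$ is one of the $S_i$ and $(S,T)$ is not of the
form $(S_i,S_{i+1})$. Let $b(S,T)=0$ otherwise. Give $\Delta_\lambda(S,T)$ the
value $b(S,T)$ for $\lambda>0$, the value $0$ for $\lambda=0$, and the value
$-b(T,S)$ for $\lambda<0$. The ladder rule then reads $1\leq0$. It remains to show
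that these values satisfy every valid chain rule that omits a given pair of the
cycle.

Call a model of projections \emph{admissible} if $P_S=0$ for sets off the cycle,
and $P_i(\id-P_{i+1})\chi=0$ whenever $\{S_i,S_{i+1}\}$ is not the omitted pair.
Consider a pair with $b(S,T)=1$ that is not omitted, and write $S=S_i$. In each of
the following cases we find an admissible model with $P_S(\id-P_T)\chi\neq0$.
\begin{itemize}
\item If $T$ is off the cycle, take $P_l=\id$ for all $l$.
\item If $T=S_j$ with $j<i$, take $P_l=\id$ for $l\geq i$ and $P_l=0$ otherwise.
\item If $T=S_j$ with $j-i\geq3$ odd, colour $S_i,\ldots,S_j$ by parity. No two of
these sets with the same colour are nested, so the colouring is obstructing. Use
Lemma~\ref{lem:obstruction}, and put $P_l=0$ for $l<i$ and $P_l=\id$ for $l>j$.
\item If $(S,T)=(S_0,S_{2k})$, the omitted pair is some $\{S_r,S_{r+1}\}$. Take
$P_l=\id$ for $l\leq r$ and $P_l=0$ otherwise.
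\end{itemize}
Form the direct sum of these models, with positive probability weights of total
$\varepsilon$, and of the zero model, with weight $1-\varepsilon$. Put $K_S=nP_S$.
For every pair that is not omitted and every $\lambda\neq0$, the ratio
$\Phi_\lambda(K_S-K_T)/n$ tends to the assigned value as $n\to\infty$. For
$\lambda=0$ its modulus is at most $\varepsilon$. Apply
Theorem~\ref{thm:criterion}, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Which cycles lift}

The \emph{crossing graph} of a cycle joins two positions when their sets cross.

\begin{theorem}\label{thm:classify}
Suppose that a cycle has a disconnected crossing graph, or that it has at most
five terms. Then it lifts if and only if it has no obstructing colouring. In that
case \eqref{eq:cycle} is valid for all $\lambda,\lambda_i\in(0,1]$ with
$1/\lambda\geq\ell\sum_i1/\lambda_i$.
\end{theorem}

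\begin{proof}
One direction is Lemma~\ref{lem:obstruction}. Assume that no colouring is
obstructing.

We first check that the crossing graph is disconnected under either hypothesis.
For $\ell\leq3$ it has too few edges to be connected. For $\ell=4$, a connected
crossing graph leaves at most one of the five diagonals nested. Consider the
colourings in which one colour class is $\{0,2\}$, $\{0,2,3\}$, or $\{0,1,3\}$.
Their monochromatic diagonals are
\[
\{02,13,14\},\qquad\{02,03,14\},\qquad\{03,13,24\}.
\]
No diagonal lies in all three lists. For one of these colourings, the only route
from $0$ to $4$ is therefore the full path, which changes colour three times. That
colouring would be obstructing.

So we can colour each component of the crossing graph with a single colour, using
both colours. Sets of different colours are then nested. Work in a model, and say
that a nested pair $i<j$ has \emph{cost} $c>0$ if
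\[
\Phi_{1/c}(K_{S_i}-K_{S_j})\leq
\sum_{i\leq l<j}\Phi_{\lambda_l}(K_{S_l}-K_{S_{l+1}}).
\]
A cost may always be increased. Put $w(i,j)=\sum_{i\leq l<j}1/\lambda_l$, so that
$(i,i+1)$ has cost $w(i,i+1)$. By \eqref{eq:holder}, costs add along three
positions whose sets are pairwise nested. We draw two consequences.

First, costs add along a route that changes colour exactly once. Start with the
step at which the colour changes, and extend it one step at a time in either
direction. Each extension involves three pairwise nested sets.

Second, every nested pair $i<j$ of the same colour with a colour change between
them has cost $\ell\,w(i,j)$. Suppose there are $2k\leq\ell$ changes. Pick one
position from each monochromatic run, beginning with $i$ and ending with $j$. By
the first consequence, consecutive chosen positions have cost $w(i,j)$. Their
colours alternate, so the matrix inequality proved in Theorem~\ref{thm:ladder}
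applies with $\mu=\nu=1/w(i,j)$. It gives cost $2k\,w(i,j)$.

If $0$ and $\ell$ have the same colour, the second consequence gives $(0,\ell)$
cost $\ell\,w(0,\ell)$. Otherwise there is a route from $0$ to $\ell$ with one
colour change. Replace each step that skips only positions of its own colour by
unit steps. Every step $(i,j)$ then has cost $\ell\,w(i,j)$, and the first
consequence gives the same conclusion. Theorem~\ref{thm:criterion} finishes the
proof.
\end{proof}

\begin{remark}
A cycle can lift and still admit fewer orders than it does classically. Take
\eqref{eq:zigzag} with $k=2$. Classically, \eqref{eq:cycle} holds whenever
$1/\lambda\geq\sum_i1/\lambda_i$. Validity for quantum states also requires
$\lambda\leq\lambda_3/2$.

To see this, let $\chi$ be proportional to $|00\rangle+s|11\rangle$, with even
positions acting on the first qubit and odd positions on the second. Let
$P_0,\ldots,P_3$ project onto $(s^2,1)$, $(s,1)$, $(1,1)$, and $(1,s)$, and let
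$P_4=\id-P_0$. Then $P_i(\id-P_{i+1})\chi=0$ for $i\leq2$. As $s\to0$,
\[
\Vert P_3(\id-P_4)\chi\Vert^2\sim4s^4,\qquad
\Vert P_0(\id-P_4)\chi\Vert^2\sim s^2 .
\]
Take $K_{S_i}=nP_i$ with $e^{\lambda_3n}=s^{-4}$. The right side of the matrix
inequality stays bounded above, and the left side diverges if
$\lambda>\lambda_3/2$. For example, $\lambda_0=\lambda_1=\lambda_2=1$,
$\lambda_3=1/4$, and $\lambda=1/7$ give a classical rule that is not valid.
\end{remark}

\section{R\'enyi generalizations of quantum information measures}
\label{sec:measures}

Let $\F$ contain the empty set. A \emph{measure} on $\F$ is a real linear
combination $L=\sum_{S\in\F}a_SH(A_S|C)$.

\begin{definition}\label{def:prescription}
A \emph{R\'enyi prescription} on $\F$ assigns to each measure $L$ real functions
$L_\lambda(\rho)$, for $\lambda$ in a neighbourhood of zero that depends only on
$L$. It must satisfy the following conditions whenever the quantities are defined.
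\begin{enumerate}
\item[(i)] If $S,T\in\F$ are nested and $L=\Delta_0(S,T)$, then
$L_\lambda=\Delta_\lambda(S,T)$.
\item[(ii)] $(L+L')_\lambda\leq L_\mu+L'_\nu$ whenever $\mu,\nu>0$ and
$1/\lambda=1/\mu+1/\nu$.
\end{enumerate}
\end{definition}

Condition (i) says that the prescription extends the sandwiched conditional
entropy. Condition (ii) extends the chain rule of \cite{D15} to arbitrary
measures. The \emph{nesting graph} of $\F$ joins nested sets. It is
\emph{chordal} if every cycle with at least four vertices has a chord.

\begin{theorem}\label{thm:chordal}
The following are equivalent.
\begin{enumerate}
\item[(a)] The nesting graph of $\F$ is chordal.
\item[(b)] Every chain rule on $\F$ that holds for classical states is valid.
\item[(c)] There is a R\'enyi prescription on $\F$.
\end{enumerate}
When they hold, the prescription can be chosen non-decreasing in $\lambda$,
convergent to $L$ as $\lambda\to0$, and additive on tensor powers.
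\end{theorem}

\begin{proof}
Assume (a), and take a model. Each clique of the nesting graph has a joint
spectral distribution in $\chi$. We glue these together by Vorob'ev's argument
\cite{V62}, whose role in contextuality is discussed in \cite{XC19}. A chordal
graph has a vertex $S$ whose neighbours form a clique. By induction, the other
vertices have a joint distribution that agrees with the model on every clique.
Sample the value at $S$ from the model's conditional distribution given its
neighbours. The result is a commutative model with the same distribution on every
clique, and in particular on every nested pair. Now (b) follows from
Theorem~\ref{thm:criterion}.

Assume (b). For $\lambda>0$, define
\begin{equation}
L_\lambda(\rho)\equiv\inf\sum_jc_j\,\Delta_{\lambda_j}(S_j,T_j)_\rho .
\end{equation}
The infimum runs over identities $L=\sum_jc_j\Delta_0(S_j,T_j)$ with $c_j>0$ and
nested pairs in $\F$, and over $\lambda_j\in(0,1]$ with
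$\sum_jc_j/\lambda_j\leq1/\lambda$. Set $L_0=L$ and
$L_{-\lambda}=-(-L)_\lambda$.

Condition (ii), monotonicity, additivity on tensor powers, and the bound
$L_\lambda\geq L$ for $\lambda>0$ follow directly. Use the pairs $(S,\emptyset)$
and $(\emptyset,S)$, with all $\lambda_j$ equal to $\lambda\sum_ic_i$. This shows
that $L_\lambda$ is finite for small $\lambda$ and tends to $L$. For
$L=\Delta_0(S,T)$, the one-term identity gives
$L_\lambda\leq\Delta_\lambda(S,T)$. Conversely, every competitor in the infimum
bounds $\Delta_\lambda(S,T)$ from above on classical states, by H\"older's
inequality and Theorem~\ref{thm:criterion}. By (b), it does so on all states. This
proves (i), and hence (c).

Assume (c), and suppose that $S_0,\ldots,S_\ell$ is a chordless cycle with
$\ell\geq3$. Apply (ii) repeatedly to the partial sums
$H(A_{S_0}|C)-H(A_{S_j}|C)$, and then use (i). For small $\mu>0$ we get
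\[
\Delta_{\mu/\ell}(S_0,S_\ell)\leq\sum_i\Delta_\mu(S_i,S_{i+1}),
\]
so the cycle lifts. Now give $\{0,2\}$ one colour and all other positions the
other. The only route from $0$ to $\ell$ is the full path, which changes colour
three times. This contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

The family $\{\emptyset,\{1\},\{2\},\{1,2\}\}$, which underlies the conditional
mutual information, is chordal. With one more party there is the chordless cycle
\[
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{1,3\}.
\]
Thus no prescription satisfying (i) and (ii) exists for four systems $A_1A_2A_3C$.
The contradiction uses only differences of two entropies, so it applies within the
class with coefficients in $\{-1,0,1\}$ considered in \cite{BSW15a,DW16}. It
occurs arbitrarily close to order one, and it does not assume data processing or
additivity of the prescription. In the chordal case, we make no claim of data
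processing or non-negativity for the prescription constructed above.

\section{Conclusion}\label{sec:conclusion}

We have shown that chain rules for sandwiched conditional R\'enyi entropies, with
a common conditioning system, are exactly the moment inequalities for matrices that
commute on nested pairs. The resulting calculus is strictly smaller than the
classical one, and strictly larger than what rules of any bounded length generate.
The criterion also settles which families of subsystems admit a R\'enyi
prescription in the sense of Definition~\ref{def:prescription}.

Several questions remain. The criterion ranges over matrices of all sizes, so it
is not by itself an algorithm, and we do not know whether validity is decidable.
Theorem~\ref{thm:classify} does not cover longer cycles with a connected crossing
graph. We have also not determined the full set of admissible orders for the
five-term rule. Finally, Theorem~\ref{thm:chordal} leaves room for multipartite
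R\'enyi measures that give up the unrestricted chain rule. The proof of
Theorem~\ref{thm:ladder} suggests operator means as a way to construct them.

\begin{thebibliography}{MDSFT13}

\bibitem[B13]{B13} S. Beigi. Sandwiched R\'enyi divergence satisfies data
processing inequality. \emph{J. Math. Phys.} 54, 122202 (2013).

\bibitem[BBDH97]{BBDH97} D. Boschi, S. Branca, F. De Martini, and L. Hardy. Ladder
proof of nonlocality without inequalities: theoretical and experimental results.
\emph{Phys. Rev. Lett.} 79, 2755 (1997).

\bibitem[BSW15a]{BSW15a} M. Berta, K. P. Seshadreesan, and M. M. Wilde. R\'enyi
generalizations of quantum information measures. \emph{Phys. Rev. A} 91, 022333
(2015).

\bibitem[BSW15b]{BSW15b} M. Berta, K. P. Seshadreesan, and M. M. Wilde. R\'enyi
generalizations of the conditional quantum mutual information.
\emph{J. Math. Phys.} 56, 022205 (2015).

\bibitem[BV22]{BV22} D. Bug\'ar and P. Vrana. Interpolating between R\'enyi
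entanglement entropies for arbitrary bipartitions via operator geometric means.
arXiv:2208.14438.

\bibitem[C26]{C26} B. Collins. The failure of simultaneous quantum typicality.
arXiv:2609.25726.

\bibitem[CY02]{CY02} T. H. Chan and R. W. Yeung. On a relation between information
inequalities and group theory. \emph{IEEE Trans. Inf. Theory} 48, 1992 (2002).

\bibitem[D15]{D15} F. Dupuis. Chain rules for quantum R\'enyi entropies.
\emph{J. Math. Phys.} 56, 022203 (2015).

\bibitem[DW16]{DW16} F. Dupuis and M. M. Wilde. Swiveled R\'enyi entropies.
\emph{Quantum Inf. Process.} 15, 1309 (2016). arXiv:1506.00981.

\bibitem[GBT26]{GBT26} I. George, M. Berta, and M. Tomamichel. R\'enyi quantum
conditional mutual information. arXiv:2612.34883.

\bibitem[H93]{H93} L. Hardy. Nonlocality for two particles without inequalities
for almost all entangled states. \emph{Phys. Rev. Lett.} 71, 1665 (1993).

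\bibitem[HT16]{HT16} M. Hayashi and M. Tomamichel. Correlation detection and an
operational interpretation of the R\'enyi mutual information.
\emph{J. Math. Phys.} 57, 102201 (2016).

\bibitem[LMW13]{LMW13} N. Linden, M. Mosonyi, and A. Winter. The structure of
R\'enyi entropic inequalities. \emph{Proc. R. Soc. A} 469, 20120737 (2013).

\bibitem[MDSFT13]{MDSFT13} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and
M. Tomamichel. On quantum R\'enyi entropies: a new generalization and some
properties. \emph{J. Math. Phys.} 54, 122203 (2013).

\bibitem[RAW26]{RAW26} R. Rubboli, A. Arqand, and M. M. Wilde. Log-Euclidean
R\'enyi conditional mutual information. arXiv:2609.34699.

\bibitem[RGT24]{RGT24} R. Rubboli, M. M. Goodarzi, and M. Tomamichel. Quantum
conditional entropies from convex trace functionals. arXiv:2410.21976.

\bibitem[T16]{T16} M. Tomamichel. \emph{Quantum Information Processing with Finite
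Resources}. Springer, 2016.

\bibitem[V62]{V62} N. N. Vorob'ev. Consistent families of measures and their
extensions. \emph{Theory Probab. Appl.} 7, 147 (1962).

\bibitem[VDTR13]{VDTR13} A. Vitanov, F. Dupuis, M. Tomamichel, and R. Renner.
Chain rules for smooth min- and max-entropies. \emph{IEEE Trans. Inf. Theory} 59,
2603 (2013).

\bibitem[WWY14]{WWY14} M. M. Wilde, A. Winter, and D. Yang. Strong converse for
the classical capacity of entanglement-breaking and Hadamard channels via a
sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.} 331, 593 (2014).

\bibitem[XC19]{XC19} Z.-P. Xu and A. Cabello. Necessary and sufficient condition
for contextuality from incompatibility. \emph{Phys. Rev. A} 99, 020103 (2019).

\end{thebibliography}
\end{document}
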